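\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Os}{O^{*}}
\newcommand{\Oms}{\Omega^{*}}
\allowdisplaybreaks
\begin{document}

\title{Dynamic Content Caching Is Strongly NP-Hard Even When All but One Content Fit in the Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the dynamic content caching problem of Koley and Singh. There, $N$ contents are requested and updated according to Poisson processes, and a base station with a finite cache balances fetching costs against ageing costs. The single content problem has a closed form solution, and the resulting Whittle index policy is almost optimal in simulations. We show that the remaining gap cannot be closed efficiently in general. Computing the optimal average cost is strongly NP-hard, and for every fixed $\zeta>0$ it is NP-hard to approximate it within a factor $1+N^{-\zeta}$. This holds when all contents have the same size, the cache has room for $N-1$ of them, and $N-1$ of them are equally popular. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time online policy attains this factor with a polynomially bounded start-up cost. If the ageing cost per update may be polynomially small, the optimal cost remains hard to approximate even when the base station sees every update and may prefetch. The proof shows that an optimal cache has to stagger the refresh cycles of its contents, and that doing so encodes 3-Partition.
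\end{abstract}

\section{Introduction}
News feeds, price lists and social media pages are served from caches near the users, while their master copies keep changing at a central server. A cached copy therefore loses value with time. Abolhassani et al.~\cite{fresh} measure this loss by the age-of-version (AoV), the number of updates that the copy has missed. On each request the cache either pays for staleness or pays for a new copy. When it is full, it must also choose a content to evict.

Koley and Singh~\cite{ks} study this problem under a hard capacity constraint. They view it as a restless multi-armed bandit (RMAB), solve the single content problem, prove indexability and derive a Whittle index policy. In their simulations its cost almost coincides with the lower bound from Whittle's relaxation~\cite{whittle}. One may hope that a better index, a tighter relaxation or some other efficient method removes the remaining gap on every instance. Three features of the model might stand in the way.
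\begin{enumerate}
\item {\it Hidden updates:} The cache does not know the AoVs of its copies.
\item {\it Scarce capacity:} There are usually exponentially many sets of contents that it could hold.
\item {\it Unequal contents:} Different sizes and popularities lead to packing problems of knapsack type.
\end{enumerate}
We prove that the problem is hard even when these features are all but removed. The obstacle is the \emph{timing} of the fetches. A popular and slowly changing content is best refreshed at nearly regular intervals. It can be evicted cheaply only in a short window before a refresh is due, and another content can then borrow its place. Two windows that are open together are worth little more than one. An optimal cache therefore keeps the windows apart, which is a periodic scheduling problem.

\subsection{Related Work}
The model goes back to~\cite{fresh}, where the capacity constraint is relaxed. The hard constraint is treated in~\cite{ks} and, with waiting costs, in~\cite{kswait}. Policies that use the server's knowledge of the updates are studied in~\cite{pushpull}, without eviction. The problem is described as hard in~\cite{ks}, but no reduction is given, and we know of no earlier hardness result for it.

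Papadimitriou and Tsitsiklis~\cite{pt} prove that general RMABs are PSPACE-hard; see also Guha et al.~\cite{gms} for approximation algorithms and hardness results on subclasses. These reductions design the transition structure of the arms. They do not apply here, where an arm is specified by two Poisson rates. For freshness-aware caching with requests known in advance, Ahani et al.~\cite{ahani} show that a single cache problem is NP-hard for unequal sizes and tractable for equal sizes. Yu et al.~\cite{yu} obtain hardness for equal sizes by using many caches. We have one cache, equal sizes and stationary random requests.

The closest ideas come from deterministic periodic scheduling. Korst et al.~\cite{korst} show that scheduling strictly periodic tasks on one processor is strongly NP-complete. Our Lemma~\ref{lem:arcs} is the standard encoding of 3-Partition in that setting, with margins added. Bar-Noy et al.~\cite{barnoy} prove NP-hardness of a deterministic maintenance problem with linear ageing costs, and we borrow their idea of using such costs to prescribe a period. We also use the known fact that collisions of two periodic tasks depend on their phases modulo the greatest common divisor of the periods~\cite{korst,jacobs}.

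These works do not cover our setting. Here the windows are not part of the input, Poisson noise moves them, and a policy may move them adaptively at a small cost. We control these effects with corrector functions, in the spirit of the perturbed test function method~\cite{kushner}.

\subsection{Our Contribution}
\begin{enumerate}
\item For every fixed $\zeta>0$, we show that it is NP-hard to approximate the optimal average cost within a factor $1+N^{-\zeta}$. This holds with equal sizes, polynomially bounded numbers and a cache that holds $N-1$ of the $N$ contents (Theorem~\ref{thm:main}). One more cache slot makes the problem solvable in closed form.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time online policy attains this factor with a polynomially bounded start-up cost (Theorem~\ref{thm:policy}). The policy need not be an index policy.
\item If the ageing cost per update may be polynomially small, the first result also holds for a cache that sees all AoVs and may fetch at any time (Theorem~\ref{thm:obs}). Thus partial observability is not needed for hardness.
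\end{enumerate}

\section{System Model}\label{sec:model}
We use the model of~\cite{ks}. A central server hosts $N$ contents of equal size. A base station (BS) holds copies of $M$ of them.

\paragraph*{Content dynamics} Content $n$ is updated according to a Poisson process of rate $\lambda_n\ge0$. It is \emph{static} if $\lambda_n=0$. The \emph{age} of a copy is the time since it was fetched, and its AoV is the number of updates in that time. The BS does not see the current AoVs.

\paragraph*{Request dynamics} Content $n$ is requested according to a Poisson process of rate $r_n$, written $p_n\beta$ in~\cite{ks}. All request and update processes are independent. A request is a \emph{hit} if the content is cached and a \emph{miss} otherwise.

\paragraph*{Content fetching and ageing costs} On a hit, the BS either serves its copy at $c_a$ times the AoV, or fetches and serves a new copy at cost $c_f$. On a miss, it fetches and serves the content. It then evicts one of the $M+1$ contents in its possession, possibly the one just fetched.

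\subsection{The Optimal Content Fetching and Caching Problem}
A policy may be randomized and may use all past observations. The updates since the last fetch of a content are independent of these observations. Hence serving a copy of age $x$ costs $c_a\lambda_nx$ in expectation, and we charge this amount. AoVs revealed by past fetches then act only as randomization.

Let $J_\pi(H)$ be the expected cost of policy $\pi$ during $(0,H]$, divided by $H$. The optimal average cost is
\begin{equation}
\hat V=\inf_\pi\ \limsup_{H\to\infty}J_\pi(H).
\end{equation}
The next lemma shows that neither the initial cache nor prefetching affects $\hat V$. We start with fresh copies of the $M$ most popular contents.

\begin{lemma}\label{lem:lazy}
Let $\pi$ start from any cache and be allowed to fetch and evict at any time. From any other initial cache, there is a policy that uses only the actions above and whose cost exceeds that of $\pi$ by at most $Mc_f$, on every sample path and over every horizon.
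\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lazy}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\zeta>0$. Given an instance and a rational number $V>0$, it is NP-hard to distinguish
\[
\hat V\le V\qquad\text{from}\qquad \hat V>(1+N^{-\zeta})V .
\]
This holds for instances in which $M=N-1$, $c_f=c_a=1$, all contents but one have request rate $1$, and $V$ and all rates are ratios of integers not exceeding $N$. In particular, $\hat V$ has no fully polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{remark}
For $M=N$ the contents decouple, and~\cite[Theorem~2]{ks} gives $\hat V$ in closed form. So hardness starts with the first content that does not fit. The result concerns worst-case instances and small relative errors, and the freedom in $\zeta$ comes from padding with static contents. It does not conflict with the simulations in~\cite{ks}, and it does not exclude a factor $1+\epsilon$ for fixed $\epsilon$.
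\end{remark}

We construct the instances next, analyze them in Sections~\ref{sec:single} and~\ref{sec:multi}, and finish the proof in Section~\ref{sec:limits}.

\subsection{The Hard Instances}
An instance of 3-Partition consists of positive integers $B,s_1,\dots,s_{3m}$ with $B/4<s_j<B/2$ and $\sum_js_j=mB$. It is \emph{solvable} if the $s_j$ can be split into $m$ triples of sum $B$. Deciding this is NP-complete even when the numbers are written in unary~\cite{gj}. Put $M=3m+1$, $\ell=100B+150$ and
\[
(a_j,Q_j)=\begin{cases}(100s_j,\ m\ell),& j<M,\\ (100,\ \ell),& j=M.\end{cases}
\]
For a phase $y$ and a margin $\mu$, define the periodic open set
\[
A_j(y,\mu)=(y-a_j-\mu,\ y+\mu)+Q_j\Z .
\]

\begin{lemma}\label{lem:arcs}
\begin{enumerate}[(a)]
\item If the instance is solvable, there are $y_j\in[0,Q_j)$ such that the sets $A_j(y_j,6)$ are pairwise disjoint.
\item If it is not solvable, then for all $y_1,\dots,y_M$ two of the sets $A_j(y_j,-4)$ intersect.
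\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:arcs}.
\end{IEEEproof}

\paragraph*{Notation} The construction uses an integer $K$, assumed to exceed a suitable fixed polynomial in $m+B$. We write $\Os(x)$ for a quantity whose absolute value is at most $x$ times a polynomial in $m+B$. We write $\Oms(x)$ for a quantity that is at least $x$ divided by such a polynomial. These polynomials do not depend on $K$, the policy or the horizon.

\paragraph*{Clocks} Contents $1,\dots,M$ are called \emph{clocks}. They have request rate $1$. Choose distinct primes
\[
q_j\in\big[K^{17}a_j/Q_j,\ K^{17}a_j/Q_j+K^{13}\big].
\]
By Ingham's theorem~\cite{ingham}, the gap after a prime $p$ is $O(p^{2/3})$. The intervals lie below $2K^{17}$, where the gaps are $O(K^{12})$, so each contains at least $M$ primes. These primes exceed $m$ and can be found in time polynomial in $K$. With $U=K^{10}$, set
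\begin{gather*}
P_j=UQ_jq_j,\qquad \tau_j=P_j-1,\qquad \kappa_j=1/(P_j^2-1),\\
\lambda_j=2\kappa_j,\qquad \theta_j=\lambda_j\tau_j .
\end{gather*}
We take $c_f=c_a=1$. Then $\tau_j$ and $\theta_j$ are the optimal refresh threshold and cost of~\cite[Theorem~2]{ks} at zero holding cost, and $P_j$ is the mean time between refreshes. We need only the identities
\begin{gather}
\kappa_j\tau_j^2+\theta_j=1,\label{eq:id}\\
\gcd(P_i,P_j)=UQ_j\quad\text{for } i<j.\label{eq:gcd}
\end{gather}

\paragraph*{The volatile content} Content $0$ has request rate $r=2K^{-30}$ and update rate $1/T$, where $T=K^{-4}$. Thus $N=M+1$, and exactly one content is absent at any time. Serving a copy of Content $0$ of age $x$ saves $1-x/T$ compared with fetching. If a fresh copy is held until the absent clock is requested, and is served while its age is below $T$, it saves
\[
v=r\int_0^Te^{-x}(1-x/T)\,dx=K^{-34}\big(1-O(K^{-4})\big)
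\]
in expectation. We will see that evicting Clock $j$ at age $\tau_j-\psi$ costs $\kappa_j\psi^2$. Accordingly, define the net benefit of the exchange and the window length by
\[
b_j(\psi)=(v-\kappa_j\psi^2)^+,\qquad w_j=\sqrt{v/\kappa_j}.
\]
We have $w_j=K^{-17}P_j(1-O(K^{-4}))$ and $K^{-17}P_j=U(a_j+\Os(K^{-4}))$. Hence
\begin{equation}\label{eq:width}
|w_j-a_jU|\le U .
\end{equation}
Every window thus covers the same tiny fraction, about $K^{-17}$, of its period. The primes fold these long periods onto the short circles of Lemma~\ref{lem:arcs}, where the windows barely fit. The cost to be expected if they never overlap is
\begin{equation}\label{eq:V0}
V_0=\sum_{j=1}^M\theta_j+r-r\sum_{j=1}^M\bar b_j,\quad
\bar b_j=\frac{v\,(1+2w_j/3)}{P_j}.
\end{equation}
Table~\ref{tab:scales} lists the orders of magnitude.

\begin{table}[htbp]
\centering
\caption{Orders of magnitude, up to polynomials in $m+B$}
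\label{tab:scales}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$P_j,\tau_j$ & $U,w_j$ & $\kappa_j$ & $r$ & $T$ & $v$\\
\hline
$K^{27}$ & $K^{10}$ & $K^{-54}$ & $K^{-30}$ & $K^{-4}$ & $K^{-34}$\\
\hline
\end{tabular}
\end{table}

\section{Single Content Problem}\label{sec:single}
In this section we follow one clock under an arbitrary policy for the whole cache. From now on $H\ge K^{100}$. For a process $X$, write
\[
\av{X}=\frac1H\,\E\int_0^HX(t)\,dt .
\]
The \emph{rate} of a quantity attached to events is its expected total over $(0,H]$, divided by $H$. We use the compensation formula~\cite{bremaud}: if $X$ is bounded and predictable, the rate of $X$ summed over the requests for Content $n$ is $r_n\av{X}$.

The \emph{residual} $\psi_j$ of Clock $j$ is $(\tau_j-x)^+$ if the clock is cached with age $x$, and $0$ if it is absent. It decreases at unit speed while positive. A fetch sets it to $\tau_j$ and an eviction sets it to $0$. We treat the fetch and the eviction at a miss as two consecutive steps.

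The \emph{nominal} response to a request for Clock $j$ is to serve if $\psi_j>0$ and to fetch if $\psi_j=0$. Any other response, and any eviction of a clock, is a \emph{deviation}. Table~\ref{tab:dev} assigns a shift and a price to each deviation. Let $D$ be the rate of the shifts and $R$ the rate of the prices, summed over all clocks. Both are finite.

\begin{table}[htbp]
\centering
\caption{Deviations of Clock $j$ from residual $\psi$ and age $x$}
\label{tab:dev}
\begin{tabular}{|l|c|c|}
\hline
Deviation & Shift & Price\\
\hline
early fetch ($\psi>0$) & $1+\psi$ & $\kappa_j(\psi^2+2\psi)$\\
late service ($x\ge\tau_j$) & $1$ & $2\kappa_j(x-\tau_j)$\\
eviction & $\psi$ & $\kappa_j\psi^2$\\
\hline
\end{tabular}
\end{table}

Regard $\psi_j$ as a point of the circle $\R/P_j\Z$, on which $\tau_j=-1$. An early fetch adds a jump of length at most $1+\psi$. A late service omits a jump of length $1$. An eviction adds a jump of length at most $\psi$. In each case the length is at most the shift.

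Let $G$ be a Lipschitz function of one residual or a $C^1$ function of two. Its nominal drift is
\[
\mathcal AG=\sum_j\Big[-\one{\psi_j>0}\partial_jG+\one{\psi_j=0}\big(G|_{\psi_j=\tau_j}-G\big)\Big].
\]
By the compensation formula, the expected change of $G$ over $(0,H]$ equals $H\av{\mathcal AG}$ plus the expected effect of the deviations. So if $G$ is $\Gamma$-Lipschitz in each coordinate for the distance on the circle, then
\begin{equation}\label{eq:drift}
|\av{\mathcal AG}|\le \Gamma D+2\|G\|_\infty/H .
\end{equation}

Let $S$ be the rate of the savings on Content $0$, so that its cost rate is $r-S$.

\begin{lemma}\label{lem:single}
Every policy $\pi$ has the following properties.
\begin{enumerate}[(a)]
\item $J_\pi(H)=\sum_j\theta_j+r-(S-R)+O(M/H)$.
\item Let $g:[0,\tau_j]\to[0,1]$ be Borel, and put $\bar g=\big(g(0)+\int_0^{\tau_j}g\big)/P_j$. Then
\[
|\av{g(\psi_j)}-\bar g|\le D+2P_j/H.
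\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We drop the index $j$.

(a) Consider the accumulated cost of the clock minus $\kappa\psi^2$. While $\psi>0$, its nominal drift is $\lambda(\tau-\psi)+2\kappa\psi=\theta$. While $\psi=0$, it is $1-\kappa\tau^2=\theta$, by~\eqref{eq:id}. An early fetch contributes $\theta+\kappa\psi^2$ in place of $\theta-2\kappa\psi$. A late service contributes $\lambda x$ in place of $\lambda\tau$. An eviction contributes $\kappa\psi^2$. In each case the excess is the price. Since $0\le\kappa\psi^2\le1$, the claim follows by summing over the clocks and adding $r-S$.

(b) Let $G(\psi)=\int_0^\psi(g-\bar g)$. Then $G(\tau)-G(0)=\bar g-g(0)$. Hence $G$ is $1$-Lipschitz for the distance on the circle, and $\mathcal AG=\bar g-g$ at $0$ and almost everywhere else. Apply~\eqref{eq:drift}.
\end{IEEEproof}

Write $b_j$ for $b_j(\psi_j)$, and let $e_j=\one{\psi_j\le2w_j}$. Part~(b) gives
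\begin{align}
r\av{b_j}&=r\bar b_j+\Os(K^{-64}D+K^{-100}),\label{eq:b}\\
\av{e_j}&\le D+\Os(K^{-17}),\label{eq:e}\\
\av{\one{\psi_j=0}}&\le D+\Os(K^{-27}).\label{eq:zero}
\end{align}

\section{Multi-content Problem}\label{sec:multi}
Let $b_{(1)}\ge b_{(2)}$ be the two largest of $b_1,\dots,b_M$. A request for Content $0$ is worth about $b_{(1)}$, whereas $V_0$ credits it with $\sum_jb_j$. We therefore have to measure how often two windows overlap.

\subsection{Overlap of Two Windows}
Choose $C^2$ functions $\chi_j^{\pm}:\R\to[0,1]$, whose first two derivatives are bounded by an absolute constant, such that
\begin{itemize}
\item $\chi_j^+=1$ on $[-1,a_j+1]$ and $\chi_j^+=0$ outside $(-2,a_j+2)$;
\item $\chi_j^-=1$ on $[3,a_j-3]$ and $\chi_j^-=0$ outside $(2,a_j-2)$.
\end{itemize}
Let $X_j^\pm(\psi)=\sum_{k\in\Z}\chi_j^\pm((\psi+kP_j)/U)$. For $i<j$, put $f_{ij}^\pm=X_i^\pm(\psi_i)X_j^\pm(\psi_j)$.

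By~\eqref{eq:width}, $b_j>0$ implies $X_j^+(\psi_j)=1$. Also, $X_j^-(\psi_j)>0$ implies $\psi_j\le w_j-U$, and so $b_j\ge vU/w_j\ge v/\ell$. Hence
\begin{equation}\label{eq:sandwich}
(v/\ell)f_{ij}^-\le\min\{b_i,b_j\}\le vf_{ij}^+ .
\end{equation}
By~\eqref{eq:gcd}, the least common multiple of $P_i$ and $P_j$ is $L=P_iq_j$. If both clocks ran exactly periodically from now on, the mean of $f_{ij}^\pm$ would be
\[
\bar f_{ij}^\pm(\psi_i,\psi_j)=\frac1L\int_0^Lf_{ij}^\pm(\psi_i-t,\psi_j-t)\,dt .
\]
The next lemma evaluates this mean. It also shows that a policy can depart appreciably from the mean only by accumulating shifts.

\begin{lemma}\label{lem:pair}
Let $i<j$, $z_i=\psi_i/U$ and $z_j=\psi_j/U$.
\begin{enumerate}[(a)]
\item $\bar f_{ij}^+=\Os(K^{-34})$. If $A_i(z_i,2)$ and $A_j(z_j,2)$ are disjoint, then $\bar f_{ij}^+=0$.
\item If $A_i(z_i,-4)$ meets $A_j(z_j,-4)$, then $\bar f_{ij}^-=\Oms(K^{-34})$.
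\item Under every policy, $\av{f_{ij}^\pm}=\av{\bar f_{ij}^\pm}+\Os(D+K^{-37})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We omit the indices of $f$ and the signs. Expand $X_iX_j$ as a sum over pairs $(k_i,k_j)$. By~\eqref{eq:gcd}, $k_jP_j-k_iP_i$ ranges over $UQ_j\Z$. The pairs that give one value differ by multiples of $(L/P_i,L/P_j)$, so their integrals over $[0,L]$ combine into one integral over $\R$. Thus
\begin{equation}\label{eq:unfold}
\bar f=\frac UL\sum_{k\in\Z}\int_\R\chi_i(z_i-u)\,\chi_j(z_j+kQ_j-u)\,du .
\end{equation}
The factor $U/L$ is both $\Os(K^{-34})$ and $\Oms(K^{-34})$.

(a) Since $a_j+4\le Q_j$, at most one $k$ contributes for each $u$. Hence the sum in~\eqref{eq:unfold} is at most $a_i+4$. The integrands vanish outside $A_i(z_i,2)\cap A_j(z_j,2)$.

(b) Since $Q_j$ divides $Q_i$, there is a common point $u_0$ in $(z_i-a_i+4,z_i-4)$. For a suitable $k$, the integrand equals $1$ on $[u_0-1,u_0+1]$. Hence $\bar f\ge2U/L$.

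(c) Define the periodic function
\[
G(\psi_i,\psi_j)=\int_0^L\Big(1-\frac tL\Big)f(\psi_i-t,\psi_j-t)\,dt .
\]
Integration by parts gives $-(\partial_i+\partial_j)G=\bar f-f$.

Apply~\eqref{eq:unfold} with the indicators of $(-2,a_i+2)$ and $(-2,a_j+2)$ in place of $\chi_i$ and $\chi_j$. It shows that the integrand of $G$ and its derivatives vanish outside a set of $t$ of measure at most $U(a_i+4)$. Each derivative contributes a factor $O(1/U)$. So $G=\Os(U)$, its first derivatives are $\Os(1)$, and its second derivatives are $\Os(1/U)$.

The nominal jump from $0$ to $\tau_j$ is a step of $-1$ on the circle. Taylor's formula therefore gives
\[
\mathcal AG=\bar f-f+\Os(1/U)\big(\one{\psi_i=0}+\one{\psi_j=0}\big).
\]
The claim follows from~\eqref{eq:drift} and~\eqref{eq:zero}.
\end{IEEEproof}

\subsection{A Lower Bound for All Policies}
\begin{theorem}\label{thm:no}
If the 3-Partition instance is not solvable, then $J_\pi(H)\ge V_0+\Oms(K^{-98})$ for every policy $\pi$ and every $H\ge K^{100}$.
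\end{theorem}

\begin{remark}
A policy may try to avoid overlaps by moving the windows, or to use both of two open windows by evicting one clock after the other. The following lemma covers both attempts. It bounds the net savings $S-R$ even after a bonus is paid for each unit of shift.
\end{remark}

\begin{lemma}\label{lem:savings}
Let $\Lambda=K^{-63}$. Every policy satisfies
\begin{align*}
S-R+\Lambda D\le{}& r\sum_j\av{b_j}-\frac r2\av{b_{(2)}}\\
&+\Os(K^{-99}+K^{-82}D).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The \emph{score} of a deviation is $\Lambda$ times its shift, minus its price. The left side is $S$ plus the rate of the scores. Put $\eta_j=\Lambda/\kappa_j$. Then $\eta_j=\Os(K^{-9})$, so $\eta_j\le1$.

\emph{Step 1: Stays.} Cut the time during which Content $0$ is cached at every fetch of Content $0$ and at every miss. Call the pieces \emph{stays}. Exactly one clock is absent during a stay, and we call it the \emph{host}. A stay is \emph{primary} if it starts at a fetch of Content $0$. Otherwise it starts at a miss for a clock and is \emph{secondary}.

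Every eviction of a clock starts a stay with that clock as host. Any other stay starts with a refresh of Content $0$, and its host then has residual $0$.

A stay ends no later than the next request for its host. Suppose the copy of Content $0$ has age $x$ at the start. The conditional expected saving during the stay is then at most
\[
r\int_0^\infty e^{-t}\big(1-(x+t)/T\big)^+dt\le v\one{x<T}.
\]
Call the stay \emph{live} if $x<T$. Let its host be $j$, with residual $\psi$ just before the eviction, or $\psi=0$ if there is no eviction. We give a live stay the \emph{value}
\[
\tilde b_j(\psi)=(v+\Lambda\psi-\kappa_j\psi^2)^+ .
\]
This bounds its expected saving plus the score of its eviction. It remains to bound the rate of the values, and the rate of the scores of those deviations that do not start a live stay.

\emph{Step 2: The other deviations.} An early fetch or late service of Clock $j$ has score at most $0$ if $|x-\tau_j|\ge\eta_j$, and at most $2\Lambda$ otherwise. An eviction has score at most $\Lambda\eta_j$. Each copy spends time at most $2\eta_j$ at ages within $\eta_j$ of $\tau_j$, and is evicted at most once. Let $F_j$ be the number of fetches of Clock $j$ in $(0,H]$. The scores in question have rate at most $\sum_j5\Lambda\eta_j(\E F_j+1)/H$.

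The residual starts at $\tau_j$ and ends no higher. Adding up its increases and decreases shows that $\tau_jF_j$ is at most $H$ plus the total shift. Hence $\E F_j/H\le(1+D)/\tau_j$, and the rate above is $\Os(K^{-99})(1+D)$.

\emph{Step 3: The live stays.} Since $\eta_k\le1$, the function $\tilde b_k$ vanishes on $[w_k+1,\infty)$. The function $b_k$ is non-increasing on $[0,\infty)$, with Lipschitz constant $2v/w_k=O(K^{-44})$. Consequently, for $\psi\ge0$ and $\psi'\ge(\psi-T)^+$,
\begin{align}
\tilde b_k(\psi)&\le b_k(\psi)+\Os(K^{-53})\one{\psi\le2w_k},\label{eq:t1}\\
\tilde b_k(\psi')&\le b_k(\psi)+\Os(K^{-48})\one{\psi\le2w_k}.\label{eq:t2}
\end{align}

Consider a primary stay that starts at time $t_0$ with host $j$. Evaluate all $\psi_k$, $b_k$ and $e_k$ just before $t_0$. Group this stay with the live secondary stays that use the same copy of Content $0$. These start at misses for clocks during $(t_0,t_0+T)$. At most one clock is absent at a time, so their conditional expected number is at most $T$.

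Let $k$ be the host of one of these secondary stays. If Clock $k$ has been fetched since $t_0$, its residual at the eviction is at least $\tau_k-T$, and the value is $0$. Otherwise Clock $k$ has been cached ever since $t_0$. Then $k\ne j$, and its residual is at least $\psi_k-T$. By~\eqref{eq:t1} and~\eqref{eq:t2}, the conditional expected value of the group is at most
\begin{align*}
&b_j+T\sum_{k\ne j}b_k+\Os(K^{-52})\sum_ke_k\\
&\qquad\le\sum_kb_k-\tfrac12b_{(2)}+\Os(K^{-52})\sum_ke_k .
\end{align*}
Here we used $T\le1/2$ and $\sum_{k\ne j}b_k\ge b_{(2)}$.

The last bound is non-negative and does not depend on the action at $t_0$. We may therefore sum it over all requests for Content $0$ and use the compensation formula. By~\eqref{eq:e}, the error term has rate $\Os(K^{-99}+K^{-82}D)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:no}]
By Lemmas~\ref{lem:arcs}(b) and~\ref{lem:pair}(b), we have $\sum_{i<j}\bar f_{ij}^-=\Oms(K^{-34})$ in every state. By~\eqref{eq:sandwich}, $b_{(2)}\ge\frac{v}{\ell M^2}\sum_{i<j}f_{ij}^-$. Lemma~\ref{lem:pair}(c) then gives
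\[
\tfrac r2\av{b_{(2)}}\ge\Oms(K^{-98})-\Os(K^{-64}D+K^{-101}).
\]
Combining this with Lemma~\ref{lem:single}(a), Lemma~\ref{lem:savings} and~\eqref{eq:b}, we get
\begin{align*}
J_\pi(H)\ge{}&V_0+\Oms(K^{-98})-\Os(K^{-99})\\
&+\big(K^{-63}-\Os(K^{-64})\big)D .
\end{align*}
For $K$ above a fixed polynomial in $m+B$, the coefficient of $D$ is positive and the term $\Os(K^{-99})$ is absorbed.
\end{IEEEproof}

\subsection{A Phase-Locked Policy}
Suppose now that the 3-Partition instance is solvable, and take $y_1,\dots,y_M$ from Lemma~\ref{lem:arcs}(a). Random requests and evictions keep disturbing the phases of the clocks. We steer them back by very small changes of the refresh thresholds.

Let $t_{j,n}$ be the time of the $n$th fetch of Clock $j$, with $t_{j,0}=0$. The \emph{phase error} of the copy fetched at that time is
\[
Y_{j,n}=t_{j,n}+\tau_j-nP_j-Uy_j .
\]
Let $\eta=K^{-9}$. This copy gets the threshold $\tau_j+u_{j,n}$, where $u_{j,n}=-\eta$ if $Y_{j,n}\ge0$ and $u_{j,n}=\eta$ otherwise. Algorithm~\ref{alg:lock} describes the policy.

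\begin{algorithm}
\caption{Phase-Locked Caching}
\label{alg:lock}
\begin{algorithmic}[1]
\ForAll{requests}
\If{it is a hit for a clock}
\State fetch if the copy has reached its threshold, else serve
\ElsIf{it is a miss for a clock}
\State fetch the clock and evict Content $0$
\ElsIf{it is a hit for Content $0$}
\State serve if the age is below $T$, else fetch
\ElsIf{$b_{(1)}>0$}
\State fetch Content $0$ and evict a clock with $b_j=b_{(1)}$
\Else
\State fetch Content $0$ and discard it
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:yes}
If the 3-Partition instance is solvable, the policy $\pi$ of Algorithm~\ref{alg:lock} satisfies $J_\pi(H)\le V_0+\Os(K^{-99})$ for every $H\ge K^{100}$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Deviations.} No copy of Clock $j$ is replaced or evicted before age $\tau_j-w_j\ge P_j/2$. So only the copies with $n<n_j:=\lfloor2H/P_j\rfloor+1$ appear by time $H$, and $n_j/H=O(K^{-27})$.

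Early fetches and late services occur only at ages within $\eta$ of $\tau_j$. A copy has at most $2\eta$ of them in expectation, each with shift at most $2$ and price at most $3\kappa_j\eta$. Their prices therefore have rate $\Os(K^{-99})$. A copy is evicted at a positive residual with probability at most $rw_j$, and the shift is then at most $w_j$. Hence
\begin{equation}\label{eq:D}
D=\Os\big(K^{-27}(K^{-9}+K^{-10})\big)=\Os(K^{-36}).
\end{equation}

\emph{Step 2: Phase errors.} Fix $j$ and write $Y_n$, $u_n$ for $Y_{j,n}$, $u_{j,n}$. Let $\sigma$ be the age at which copy $n$ is evicted or reaches its threshold, whichever comes first. The next request for the clock causes a fetch. It arrives after an exponential time $\xi$ of mean $1$, independent of the past. Thus
\[
Y_{n+1}=Y_n+(\sigma-\tau_j)+(\xi-1).
\]
We always have $|\sigma-\tau_j|\le w_j$. Moreover, $\sigma-\tau_j=u_n$ unless Content $0$ is requested while the age lies in $[\tau_j-w_j,\tau_j+\eta]$. Given the history up to $t_{j,n}$, this has probability $\Os(K^{-20})$. So $\sigma-\tau_j$ has conditional mean $u_n+\Os(K^{-10})$ and conditional second moment $\Os(1)$. Since $Y_nu_n=-\eta|Y_n|$ and the error in the mean is at most $\eta/2$,
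\[
\E Y_{n+1}^2\le\E Y_n^2-\eta\,\E|Y_n|+\Os(1).
\]
We sum over $n<n_j$ and use $Y_0^2\le P_j^2\le n_j$. This gives
\begin{equation}\label{eq:Y}
\sum_{n<n_j}\E|Y_n|=\Os(K^9n_j).
\end{equation}

\emph{Step 3: Overlaps.} Say that Clock $j$ is \emph{on time} if $\psi_j>0$ and its current copy has $|Y_{j,n}|\le4U$. By~\eqref{eq:zero}, \eqref{eq:D}, \eqref{eq:Y} and Markov's inequality, the expected fraction of time during which it is not on time is at most
\[
\av{\one{\psi_j=0}}+\frac{\tau_j}{H}\sum_{n<n_j}\frac{\E|Y_{j,n}|}{4U}=\Os(K^{-1}).
\]
If it is on time at $t$, then $\psi_j=Uy_j-t+nP_j+Y_{j,n}$, and so
\[
A_j(\psi_j/U,2)\subseteq A_j(y_j,6)-t/U .
\]
By Lemmas~\ref{lem:arcs}(a) and~\ref{lem:pair}(a), $\bar f_{ij}^+$ vanishes when both clocks are on time, and is $\Os(K^{-34})$ otherwise. Lemma~\ref{lem:pair}(c) and~\eqref{eq:D} give
\begin{equation}\label{eq:fplus}
\av{f_{ij}^+}=\Os(K^{-35}).
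\end{equation}

\emph{Step 4: Savings.} Once admitted, Content $0$ remains until the evicted clock is requested. Refreshing it only lowers its age, and no saving is negative. So each admission saves at least $v$ in expectation within the next $T$ time units, while the price of its eviction is $v-b_{(1)}$. Savings cut off by the horizon have rate at most $rTv/H$.

By~\eqref{eq:e} and~\eqref{eq:D}, admissions have rate at most $r\sum_j\av{e_j}=\Os(K^{-47})$. Each lasts for mean time $1$, so Content $0$ is cached for an expected fraction $\Os(K^{-47})$ of the time. Together with Step~1, this yields
\begin{align*}
S-R&\ge r\av{b_{(1)}\one{\text{Content $0$ is absent}}}-\Os(K^{-99})\\
&\ge r\av{b_{(1)}}-\Os(K^{-99}).
\end{align*}
By~\eqref{eq:sandwich},
\[
b_{(1)}\ge\sum_jb_j-\sum_{i<j}\min\{b_i,b_j\}\ge\sum_jb_j-v\sum_{i<j}f_{ij}^+ .
\]
Now~\eqref{eq:b}, \eqref{eq:D} and~\eqref{eq:fplus} give $S-R\ge r\sum_j\bar b_j-\Os(K^{-99})$. Lemma~\ref{lem:single}(a) completes the proof.
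\end{IEEEproof}

\section{Performance Limits}\label{sec:limits}
In this section we derive the hardness results from Theorems~\ref{thm:no} and~\ref{thm:yes}.

\subsection{Approximating the Optimal Cost}
We first note that the instances can be padded.

\begin{lemma}\label{lem:pad}
Add to our instance any number of static contents of request rate $1$, and as many cache slots. For every policy in either instance, there is a policy in the other whose expected cost is no larger over any horizon.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pad}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Decreasing $\zeta$ only strengthens the claim, so let $1/\zeta$ be an integer. Let $K$ be a sufficiently large fixed even power of $m+B$, and put $\Delta=K^{-197/2}$. Pad the instance to $N=K^{100/\zeta}$ contents. The construction takes time polynomial in $m+B$.

By Theorems~\ref{thm:no} and~\ref{thm:yes} and Lemma~\ref{lem:pad},
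\begin{align}
\text{solvable}&\ \Longrightarrow\ \hat V\le V_0+\Delta,\label{eq:yes}\\
\text{not solvable}&\ \Longrightarrow\ J_\pi(H)\ge V_0+10\Delta,\label{eq:no}
\end{align}
where~\eqref{eq:no} holds for all $\pi$ and all $H\ge K^{100}$.

Evaluate~\eqref{eq:V0} to within $\Delta/4$, and so find an integer multiple $V$ of $\Delta/2$ in $[V_0+\Delta,V_0+2\Delta]$. We have $0<V<1$, and hence $N^{-\zeta}V<K^{-100}<\Delta$. So~\eqref{eq:yes} gives $\hat V\le V$, and~\eqref{eq:no} gives $\hat V>(1+N^{-\zeta})V$. The number $V$ and the rates $0$, $1$, $2K^{-30}$, $K^4$ and $2/(P_j^2-1)$ are ratios of integers not exceeding $N$.
\end{IEEEproof}

\subsection{Efficient Online Policies}
A good policy need not know its own cost, so policies require a separate statement. Call a policy \emph{efficient} if it is a randomized algorithm that receives the instance and handles the $k$th request in time polynomial in the input length and $k$. In particular, it reads polynomially many digits of the request times.

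\begin{theorem}\label{thm:policy}
Fix $\zeta>0$ and an integer $c\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has expected cost at most $(1+N^{-\zeta})\hat VH+N^c$ over $(0,H]$ for all $H$ and all instances of the kind in Theorem~\ref{thm:main}.
\end{theorem}

\begin{remark}
The term $N^c$ bounds the start-up cost. Without such a bound, a policy could spread an exhaustive search over its first exponentially many requests, with no effect on its long-run average.
\end{remark}

\begin{IEEEproof}
Suppose $\pi$ is such a policy. Run it on the padded instance with $H=N^{c+1}\ge K^{100}$. In the solvable case, \eqref{eq:yes} gives $J_\pi(H)\le V_0+3\Delta$. Otherwise $J_\pi(H)\ge V_0+10\Delta$.

The number of requests in a run is Poisson with mean at most $NH$, and each request is charged at most $1+K^4H$. So the cost of a run has polynomially bounded variance. A run can be simulated in polynomial time, with the digits of the request times sampled on demand and an exponentially small error. By Chebyshev's inequality, polynomially many runs estimate $J_\pi(H)$ to within $\Delta$ with probability at least $2/3$. This decides 3-Partition.
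\end{IEEEproof}

\subsection{Effect of Observing the Updates}
Let $V^{\rm obs}$ be the optimal average cost of a BS that sees all requests and all updates as they occur, and may fetch and evict at any time. This BS pays $c_a$ times the actual AoV when it serves a copy.

\begin{theorem}\label{thm:obs}
For every fixed $\zeta>0$, it is NP-hard to distinguish $V^{\rm obs}\le V$ from $V^{\rm obs}>(1+N^{-\zeta})V$. This holds with $M=N-1$, $c_f=1$, $c_a=1/(8N^4)$ and polynomially bounded numerators and denominators.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:obs}.
\end{IEEEproof}

\section{Conclusion}
We have shown that the optimal content fetching and caching problem of~\cite{ks} is strongly NP-hard, although each single content problem is indexable and has a closed form solution. Under standard complexity assumptions, Theorem~\ref{thm:main} excludes a fully polynomial time approximation scheme, and Theorem~\ref{thm:policy} excludes efficient policies of comparable accuracy with polynomial start-up cost. Theorem~\ref{thm:obs} shows that, for a small ageing cost per update, observing the updates does not remove the difficulty. Our instances use widely separated time scales and carefully chosen update rates. We do not know whether the problem remains hard when all contents have the same update rate, as in the simulations of~\cite{ks}.

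\appendices
\section{Proof of Lemma~\ref{lem:lazy}}\label{app:lazy}
This is the usual conversion to a demand policy. Call a copy of $\pi$ \emph{used} once it has served a request. The new policy $\pi'$ simulates $\pi$ and keeps the following invariant: for every used copy in the cache of $\pi$, it holds a copy of the same content that is at least as recent.

If $\pi$ serves a request with a copy that is already used, $\pi'$ serves its own copy, at no greater cost. At any other request, $\pi$ uses a copy for the first time, and $\pi'$ fetches. We charge this fetch to that copy. Each copy is charged at most once, and $\pi$ has paid $c_f$ for every copy except the $M$ initial ones. If $\pi'$ now holds $M+1$ contents, it evicts one that $\pi$ does not hold after the request. This preserves the invariant.

\section{Proof of Lemma~\ref{lem:arcs}}\label{app:arcs}
Work on the circle $\R/m\ell\Z$. There $A_M$ consists of $m$ equally spaced arcs, and every other $A_j$ is a single arc.

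(a) With margin $6$, one arc of $A_M$ and the three arcs of a triple of sum $B$ have total length $100B+148\le\ell$. So we can place one triple in each gap of $A_M$.

(b) Suppose the sets with margin $-4$ are pairwise disjoint. Then $A_M$ leaves $m$ gaps of length $100B+58$. Every other arc has length $100s_j-8$ and lies in one gap. Any set of at most four arcs in one gap satisfies $100\sum s_j\le100B+90$, and hence $\sum s_j\le B$. Any four of the $s_j$ have sum greater than $B$. So each gap holds at most three arcs, and therefore exactly three. The $m$ triples have sums at most $B$ and total $mB$. Hence the instance is solvable.

\section{Proof of Lemma~\ref{lem:pad}}\label{app:pad}
A policy for the original instance extends to the padded one by keeping the static contents in the new slots, at no cost.

Conversely, let $\pi'$ be a policy for the padded instance. We define a policy $\pi$ for the original instance that simulates it. For each static content, $\pi$ generates a private Poisson stream of rate $1$. Exactly one content is absent in each system, and we maintain the following correspondence.
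\begin{enumerate}[(a)]
\item If the simulation lacks an original content, the real cache lacks the same one. Real and private streams are passed to the simulation unchanged.
\item If the simulation lacks a static content $n$, the real cache lacks Clock $1$. Real requests for Clock $1$ are passed on as requests for $n$, and the private stream of $n$ is passed on as requests for Clock $1$. The other streams are unchanged.
\end{enumerate}
The relabelling is predictable and exchanges streams of equal rate. So the simulated streams have constant intensities and no common jumps. By Watanabe's characterization~\cite{bremaud}, they are independent Poisson processes with the required rates.

Real misses coincide with simulated misses. At a real request, $\pi$ fetches exactly when $\pi'$ fetches at the corresponding simulated request. After a miss, $\pi$ evicts the same content as $\pi'$ if that content is original, and Clock $1$ otherwise. This maintains the correspondence.

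Every real copy is at least as recent as its simulated counterpart. Indeed, the simulation can refresh Clock $1$ alone only while the real cache lacks it, and the next real copy is fetched later. Hence each real request costs no more than the corresponding simulated one.

\section{Proof of Theorem~\ref{thm:obs}}\label{app:obs}
Take the padded instance from the proof of Theorem~\ref{thm:main}, with update rates $\lambda_n$. Put $\gamma=1/(8N^4)$. Replace $c_a$ by $\gamma$ and each update rate by $\lambda_n/\gamma$. Serving at age $x$ is still charged $\lambda_nx$, so $\hat V$ is unchanged. Clearly $V^{\rm obs}\le\hat V$. We show that
\begin{equation}\label{eq:obs}
\hat V\le V^{\rm obs}+\sqrt{8\gamma}\sum_nr_n .
\end{equation}

Let $\pi$ be a policy that sees the updates. By Lemma~\ref{lem:lazy}, whose proof applies equally to actual AoVs, we may assume that it uses only the actions of Section~\ref{sec:model}. Let $\pi'$ run $\pi$ on privately generated updates and copy its actions, except that it fetches whenever $\pi$ serves a copy of age $x$ with $\lambda_nx>2$. Then $\pi'$ is a randomized policy that does not see the real updates. Its copies are at least as recent as those of $\pi$.

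Suppose $\pi$ serves Content $n$ at time $t$ with a copy of age $x$. If $\lambda_n=0$, neither policy pays anything. Otherwise $\pi'$ is charged at most $\min\{\lambda_nx,2\}$. Let $\mathcal N_n$ be the generated update process, extended to all real times, and put
\[
Z_n(t)=\sup_{0\le y\le2/\lambda_n}\big|\gamma\,\mathcal N_n(t-y,t]-\lambda_ny\big| .
\]
In the simulation, $\pi$ pays
\[
\gamma\,\mathcal N_n(t-x,t]\ge\min\{\lambda_nx,2\}-Z_n(t).
\]
The expression inside the supremum is the absolute value of a martingale in $y$ with final variance $2\gamma$. Doob's $L^2$ inequality gives $\E Z_n(t)\le\sqrt{8\gamma}$. The process $Z_n$ is independent of the requests, and at all other requests both policies pay $1$. This proves~\eqref{eq:obs}.

Since $\sum_nr_n\le N$, we obtain $0\le\hat V-V^{\rm obs}\le1/N\le\Delta$. By~\eqref{eq:yes}, $V^{\rm obs}\le V$ in the solvable case. Otherwise~\eqref{eq:no} gives $V^{\rm obs}\ge V_0+9\Delta>(1+N^{-\zeta})V$.

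\end{document}
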